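\documentclass[10pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}

\title{Sharp invertibility barriers for NeuralODE\\ under Runge-Kutta discretization}
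\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a NeuralODE rests on the invertibility of its numerical flow map. For Runge-Kutta (RK) methods, invertibility is usually enforced by making each step a contractive perturbation of the identity. We ask how many evaluations of the vector field an integrator of order $p$ on the unit time interval needs if it is to be invertible for every vector field with Lipschitz constant $\Lambda$.

We prove that for explicit methods the answer is $2\cos(\frac{\pi}{p+2})\Lambda$, up to an additive term of at most $3(p+1)^3$. For large $\Lambda$, two evaluations per unit of Lipschitz constant thus suffice for any fixed order. We also find the sharp constant for implicit methods and, for a budget of $\kappa\Lambda$ evaluations with $1\le\kappa<2$, the smallest possible integration error including its leading constant. Finally, we determine the exact step size threshold of each explicit method. Beyond it, the model density of some gradient field has mass larger than one.
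\end{abstract}

\noindent\textbf{Key words.} NeuralODE $\bullet$ Runge-Kutta methods $\bullet$ invertibility $\bullet$ order barriers $\bullet$ trigonometric moment problem.

\smallskip
\noindent\textbf{AMS subject classifications.} 65L06, 65L20, 68T07, 42A70.

\section{Introduction}
A NeuralODE \cite{chen} describes a probability distribution through the time-one flow of a trainable vector field. The flow carries the data to a simple source measure. Since it is a diffeomorphism, the change of variables formula supplies a density, and the model can be fitted by maximum likelihood \cite{marzouk}. On a computer, the flow is replaced by a Runge-Kutta map, which may fold space onto itself. The change of variables expression can then have mass larger than one, and the training objective rewards the fold. Experiments on the loss of invertibility under coarse discretization can be found in \cite{onken}.

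Training moves through a whole class of vector fields, for which one typically knows a Lipschitz bound $\Lambda$. An Euler step of size $h$ is invertible if $h\Lambda<1$ \cite{behrmann}, which amounts to about $\Lambda$ evaluations of the network. Ehrhardt, Gottschalk and Riedlinger \cite{EGR} obtain the condition $h\Lambda<\sqrt3-1$ for the explicit midpoint rule, which amounts to about $2.73\,\Lambda$ evaluations. This raises the question of what invertibility costs at a given order, if we are free to choose the method. Both conditions come from requiring that a step differs from the identity by a contraction. That argument never reaches beyond $h\Lambda=1$, so for an explicit method of order $p$ it requires at least $p\Lambda$ evaluations.

We show that the true cost per unit of $\Lambda$ stays bounded. Let $N_p(\Lambda)$ be the least number of evaluations of an explicit RK scheme of order $p$ on $[0,1]$ that is a diffeomorphism for all vector fields with Lipschitz constant below $\Lambda$. Then
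\begin{equation}\label{eq:intro}
2\cos\Big(\frac{\pi}{p+2}\Big)\Lambda\;\le\; N_p(\Lambda)\;\le\;2\cos\Big(\frac{\pi}{p+2}\Big)\Lambda+3(p+1)^3
\end{equation}
for all $p\ge1$ and $\Lambda>0$. The constants are $1,\sqrt2,\frac{1+\sqrt5}{2},\sqrt3,\dots$ and increase to $2$. Heun's method attains the lower bound for $p=2$. At equal cost, it tolerates almost twice the Lipschitz constant of the midpoint rule. For implicit methods, the corresponding constants increase from $1/2$ to $2/\pi$.

Earlier work in machine learning gets around the contraction condition by changing the model. Examples are implicit and monotone layers \cite{lu,ahn}, bi-Lipschitz architectures \cite{wang}, and reversible solvers on an enlarged state space \cite{kidger}. Near-reversible RK methods \cite{barancikova} make a backward step approximately undo a forward step, which is a different property from bijectivity. Here we keep the vector field and the state space and ask for exact invertibility.

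In numerical analysis, the inverse of an RK step is known to be an implicit RK step \cite[Sec.~II.8]{HNW}, so solvability criteria for stage equations \cite{butcher,HS87} give sufficient conditions for invertibility. Step size barriers in terms of the number of stages are classical for linear stability \cite{JN} and contractivity \cite{kraaijevanger}; see \cite{gottlieb} for recent progress. We are not aware of an earlier barrier of this kind for invertibility. Several of our tools are borrowed. The determinant formula for an RK step is from \cite{bader}. Diagonal scalings, and the duality argument for their exactness, come from the theory of the structured singular value \cite{packard,shamma}. Separating the stages of a method in order to build counterexamples is an idea from \cite{HS81}. The constant in \eqref{eq:intro} is that of Fej\'er's inequality for nonnegative trigonometric polynomials \cite{fejer}, and the extremal problem behind the implicit case is also classical, cf.~\cite{mulholland}.

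Our starting point, and the work closest to ours, is \cite{EGR}. It proves PAC learnability for a discretized NeuralODE and uses a sufficient step size condition for one method to keep the likelihood well defined. We add three things. First, we find the exact threshold of every explicit method and show that the likelihood breaks down beyond it. Second, we optimize over all methods of a given order. The lower bound in \eqref{eq:intro} already follows from linear vector fields in the plane, and the main work is to match it for nonlinear ones. For this we show that all order conditions which linear problems do not see can be met by a correction with arbitrarily small Lipschitz constant. Third, we determine the best accuracy that is compatible with invertibility at a given budget.

Section~\ref{sec:inv} defines the invertibility radius, computes it for explicit methods and relates it to the likelihood. Section~\ref{sec:constr} constructs invertible methods with prescribed Taylor expansions. Section~\ref{sec:main} proves \eqref{eq:intro}, the sharp error bound and the result for implicit methods.

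\section{Invertibility of Discretized Flows}\label{sec:inv}

\subsection{Runge-Kutta Maps and the Invertibility Radius}
Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. Vector fields are maps $\xi\in C^1(\R^d\times\R,\R^d)$, and $\Lip(\xi):=\sup_t\Lip(\xi(\cdot,t))$. A \emph{method} with $s=s(\cM)$ stages is a pair $\cM=(A,b)\in\R^{s\times s}\times\R^s$. We put
\begin{equation}
\one:=(1,\dots,1)^\top,\qquad c:=A\one,\qquad K:=A-\one b^\top .
\end{equation}
With the stage maps $\xi_j:=h\,\xi(\cdot,t+c_jh)$, a step of size $h>0$ from time $t$ is given by
\begin{equation}\label{eq:rk}
Y_i=y+\sum_{j=1}^s a_{ij}\xi_j(Y_j),\qquad \Psi(y)=y+\sum_{j=1}^s b_j\xi_j(Y_j).
\end{equation}
The method is explicit if $A$ is strictly lower triangular. We do not assume consistency, and we regard the identity as the method without stages.

Compositions and affine combinations of methods are again methods, and their stage numbers add. In particular, a complete integration over $[0,1]$, with any fixed sequence of step sizes and tableaux, is one step of size $h=1$ of a single large method. In the explicit case, $s$ is the total number of evaluations of $\xi$.

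\begin{definition}[Invertibility Radius]
Let $\rho_d(\cM)$ be the supremum of all $r\ge0$ with the following property: whenever $\xi$ is a vector field on $\R^d$ and $h\,\Lip(\xi)\le r$, the stage equations in \eqref{eq:rk} have a unique solution for each $y$, and $\Psi$ is a $C^1$-diffeomorphism of $\R^d$. The invertibility radius is $\rho(\cM):=\inf_d\rho_d(\cM)$.
\end{definition}

Padding a vector field with zero components shows that $\rho_{d+1}\le\rho_d$. For a square matrix $B$, let
\begin{equation}
\gamma(B):=\inf\{\|SBS^{-1}\|:\ S\text{ diagonal with positive diagonal entries}\}.
\end{equation}
We call $\cM$ \emph{$\Lambda$-solvable} if $\Lambda\gamma(A)<1$. We call it \emph{$\Lambda$-regular} if, in addition, there is a constant $C$ such that $\Psi$ is bijective with $\Lip(\Psi^{-1})\le C$ for every $d$ and arbitrary $\Lambda$-Lipschitz maps $\xi_1,\dots,\xi_s:\R^d\to\R^d$.

\begin{lemma}[Contraction in a Weighted Norm]\label{lem:contraction}
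Let $\Lambda>0$.
\begin{itemize}
\item[(i)] If $\Lambda\gamma(A)<1$ and $\Lip(\xi_j)\le\Lambda$ for all $j$, then the system $Y_i=y_i+\sum_ja_{ij}\xi_j(Y_j)$ has a unique solution. It is a Lipschitz function of $(y_1,\dots,y_s)$ with a constant depending only on $A$ and $\Lambda$, and it is $C^1$ if the $\xi_j$ are.
\item[(ii)] If $\Lambda\gamma(A)<1$ and $\Lambda\gamma(K)<1$, then $\cM$ is $\Lambda$-regular.
\item[(iii)] Explicit methods satisfy $\gamma(A)=0$. Compositions and affine combinations of $\Lambda$-solvable methods are $\Lambda$-solvable. Compositions of $\Lambda$-regular methods are $\Lambda$-regular. Every $\Lambda$-regular method has $\rho\ge\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $S$ with $\Lambda\|SAS^{-1}\|<1$. In the norm $(\sum_iS_{ii}^2|Y_i|^2)^{1/2}$, the right hand side is a contraction with this factor. Banach's theorem and the implicit function theorem give the claim.

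(ii) For $x\in\R^d$, the equations \eqref{eq:rk} with $\Psi(y)=x$ are equivalent to
\begin{equation}\label{eq:inverse}
Y_i=x+\sum_jK_{ij}\xi_j(Y_j),\qquad y=x-\sum_jb_j\xi_j(Y_j).
\end{equation}
Now apply (i) with $K$ in place of $A$.

(iii) If $A$ is block lower triangular with diagonal blocks $A_k$, then scaling the blocks by successive powers of a small number gives $\gamma(A)\le\max_k\gamma(A_k)$. This proves the first two claims, and the third follows. The last one holds because a $C^1$ bijection with Lipschitz inverse is a diffeomorphism.
\end{proof}

\subsection{The Exact Radius of an Explicit Method}
If two rows of $A$ agree, the corresponding stages can be merged without changing $\Psi$. For explicit methods we may therefore assume that the rows are pairwise distinct. We first show that the stages can then see unrelated Jacobians, even for an autonomous gradient field.

\begin{lemma}[Prescribed Jacobians at the Stages]\label{lem:jacobians}
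Let $\cM$ be explicit with pairwise distinct rows of $A$. Let $\Omega\subset\R^d$ be an open ball with center $y$, and let $F_1,\dots,F_s\in\R^{d\times d}$ be symmetric with $\|F_i\|<r$. There is $V\in C_c^\infty(\Omega)$ with $\Lip(\nabla V)<r$ such that, for $\xi_1=\dots=\xi_s=\nabla V$, we have $\Psi(y)\in\Omega$ and $D^2V(Y_i)=F_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be so small that $|\nabla V|\le\varepsilon$ forces all $Y_i$ and $\Psi(y)$ to lie in $\Omega$. We first construct a potential $V_0$ with pairwise distinct stages. It is a sum of $s$ terms whose first and second derivatives have norm at most $\varepsilon/s$.

Let $\mathbb K\subset\R$ be the countable field generated by the entries of $A$. Suppose that after $i-1$ terms the first coordinates of $\nabla V_0(Y_1),\dots,\nabla V_0(Y_{i-1})$ are linearly independent over $\mathbb K$. Since the rows of $A$ are distinct,
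\[
Y_i-Y_l=\sum_{j<i}(a_{ij}-a_{lj})\nabla V_0(Y_j)\ne0\qquad(l<i).
\]
Add a small multiple of a function in $C_c^\infty(\Omega)$ that vanishes near $Y_1,\dots,Y_{i-1}$ and has gradient $(1,0,\dots,0)$ at $Y_i$. This does not move $Y_1,\dots,Y_i$, and all but countably many multiples extend the linear independence to index $i$.

Next, let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\eta,\delta\in(0,1)$ put $\chi(x):=\vartheta(\eta\log(|x|/\delta))$ and $\chi(0):=1$. This function equals $1$ near $0$, vanishes for $|x|\ge\delta$ and satisfies $|x||\nabla\chi|+|x|^2\|D^2\chi\|\le C\eta$. With $G_i:=F_i-D^2V_0(Y_i)$, set
\[
V(x):=V_0(x)+\frac12\sum_{i=1}^s\chi(x-Y_i)\,(x-Y_i)^\top G_i(x-Y_i).
\]
For small $\delta$, the new terms have disjoint supports in $\Omega$. Their gradients vanish at all stages, so the stages and $\Psi(y)$ are unchanged, and $D^2V(Y_i)=F_i$. Finally, $\|D^2V\|\le\varepsilon+(1+C'\eta)(\max_i\|F_i\|+\varepsilon)$, which is less than $r$ for small $\varepsilon$ and $\eta$.
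\end{proof}

\begin{theorem}[Exact Invertibility Radius]\label{thm:radius}
Let $\cM$ be explicit with pairwise distinct rows of $A$.
\begin{itemize}
\item[(i)] $\rho_d(\cM)$ is the infimum of all $r>0$ for which there are $k_1,\dots,k_s\in\R^d$, not all zero, with
\begin{equation}\label{eq:null}
|k_i|\le r\,\Big|\sum_jK_{ij}k_j\Big|,\qquad i=1,\dots,s.
\end{equation}
\item[(ii)] Let $r>\rho_d(\cM)$ and let $\Omega\subset\R^d$ be an open ball with center $y$. There is $V\in C_c^\infty(\Omega)$ with $\Lip(\nabla V)<r$ such that the step with $\xi_j=\nabla V$ satisfies $\Psi(y)\in\Omega$ and $\det D\Psi(y)<0$.
\item[(iii)] For all $d\ge s$, we have $\rho(\cM)=\rho_d(\cM)=1/\gamma(K)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) and (ii). Let $r_d$ denote the infimum in (i). With $F:=\diag(F_1,\dots,F_s)$ and $F_i:=D\xi_i(Y_i)$, the Jacobian $D\Psi(y)$ equals
\[
J(F):=I+(b^\top\otimes I)\,(I-F(A\otimes I))^{-1}F\,(\one\otimes I).
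\]
As $F(A\otimes I)$ is nilpotent, the Schur complement formula gives (cf.~\cite[Lemma~2.1]{bader})
\begin{equation}\label{eq:det}
\det J(F)=\det\big(I-F(K\otimes I)\big).
\end{equation}
Thus $J(F)$ is singular if and only if the system $k_i=F_i\sum_jK_{ij}k_j$ has a nonzero solution. If $r<r_d$, this cannot happen on the compact set where all $\|F_i\|\le r$. Hence $\|D\Psi(y)^{-1}\|$ is bounded in $y$ whenever $h\,\Lip(\xi)\le r$. By Hadamard's global inverse function theorem, $\Psi$ is a diffeomorphism. So $\rho_d\ge r_d$.

Let $r>r_d$. Take a nonzero solution of \eqref{eq:null} for some $r'<r$ and put $u_i:=\sum_jK_{ij}k_j$. A multiple of the identity or of an orthogonal reflection maps $u_i$ to $k_i$. This gives symmetric $F_i$ with $\|F_i\|\le r'$ and $\det J(F)=0$.

Now expand each symmetric block in a fixed basis of matrices of the form $vv^\top$. A determinant is affine along a perturbation of rank one, so \eqref{eq:det} is affine in each of these coordinates. It is therefore a harmonic polynomial, and it is not constant since $\det J(0)=1$. By the minimum principle, it takes negative values arbitrarily close to its zero. Lemma~\ref{lem:jacobians} now provides $V$ as in (ii). The resulting $\Psi$ is the identity outside $\Omega$, so its Jacobian determinant changes sign. Hence it is not a diffeomorphism, and $\rho_d\le r_d$.

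(iii) Lemma~\ref{lem:contraction} gives $\rho\ge1/\gamma(K)$. Let $r>1/\gamma(K)$ and consider the compact convex set
\[
\mathcal C:=\big\{\big(X_{ii}-r^2(KXK^\top)_{ii}\big)_{i=1}^s:\ X=X^\top\succeq0,\ \operatorname{tr}X=1\big\}\subset\R^s.
\]
Suppose that $\mathcal C$ does not meet $(-\infty,0]^s$. Strict separation yields a diagonal matrix $P\succeq0$ with $\operatorname{tr}(X(P-r^2K^\top PK))>0$ for all such $X$. Hence $P-r^2K^\top PK\succ0$, and in particular $P\succ0$. Then $S=P^{1/2}$ gives $\gamma(K)<1/r$, a contradiction. So some $X$ satisfies $X_{ii}\le r^2(KXK^\top)_{ii}$ for all $i$. Writing $X$ as the Gram matrix of $k_1,\dots,k_s\in\R^s$, we obtain \eqref{eq:null}. Thus $\rho_s\le r$.
\end{proof}

In particular, whenever $h\,\Lip(\xi)<\rho$, the inverse step needed for sampling can be computed by plain fixed point iteration in \eqref{eq:inverse}.

\begin{remark}[Classical Methods]\label{rem:examples}
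For the explicit midpoint rule,
\[
SKS^{-1}=\begin{pmatrix}0&-t\\ 1/(2t)&-1\end{pmatrix},\qquad t=S_{11}/S_{22}.
\]
The determinant is $1/2$ and the squared Frobenius norm has minimum $2$. Hence $\gamma(K)=(1+\sqrt3)/2$ and $\rho=\sqrt3-1$, so the condition in \cite{EGR} is sharp for that method. For Heun's method, with $a_{21}=1$ and $b=(\frac12,\frac12)^\top$, the matrix $\sqrt2K$ is a rotation and $\rho=\sqrt2$.

The classical fourth order method has $3/2<\rho<5/3$. Indeed, for $P=\diag(3,4,9,3)$ the matrix
\[
16P-36K^\top PK=\begin{pmatrix}17&13&4&-7\\13&15&14&-11\\4&14&32&-20\\-7&-11&-20&29\end{pmatrix}
\]
has leading principal minors $17,86,636,9360$, so $\gamma(K)<2/3$. For $d=1$ and $F=\diag(r,r,-r,r)$ we have $6J(F)=6+2r-r^2-r^3-r^4/4$, which is negative at $r=5/3$. By comparison, $\Lip(\Psi-\id)<1$ already fails for $h\xi(y)=0.7\,y$.
\end{remark}

\subsection{Consequences for the Likelihood}
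As in \cite{EGR}, let the source density $f_\nu$ be uniform on an open ball $\Omega\subset\R^d$. Let $\Psi^h$ be the composition of $m$ steps of size $h=1/m$, and let
\begin{equation}
f_\xi:=(f_\nu\circ\Psi^h)\,|\det D\Psi^h|
\end{equation}
be the model density that enters the log-likelihood.

\begin{corollary}[Normalization of the Likelihood]\label{cor:likelihood}
Let $\cM$ be explicit. If $h\Lambda<\rho_d(\cM)$, then $\int f_\xi\,\mathrm dx=1$ for all $\xi$ with $\Lip(\xi)\le\Lambda$. If $h\Lambda>\rho_d(\cM)$, there is a smooth autonomous gradient field $\xi$, compactly supported in $\Omega$, with $\Lip(\xi)<\Lambda$ and
\[
Z:=\int f_\xi\,\mathrm dx>1 .
\]
For data with density $f_\xi/Z$, its expected log-likelihood exceeds that of every probability density by at least $\log Z$.
\end{corollary}

\begin{proof}
The first claim is the change of variables formula. For the second, merge equal stages and take $\xi=\nabla V/h$, with $V$ from Theorem~\ref{thm:radius}(ii) for $r=h\Lambda$. The step $\Psi$ is the identity outside a compact set, so it has degree one and is surjective. Every point near $\Psi(y)\in\Omega$ has a preimage with negative Jacobian determinant. By Sard's theorem and the degree formula, almost every such point has at least three preimages. The same holds for $\Psi^h=\Psi\circ\Psi^{m-1}$, which is surjective as well. The area formula gives
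\[
Z=\int f_\nu(x)\,\#(\Psi^h)^{-1}(\{x\})\,\mathrm dx>1.
\]
The last claim is Gibbs' inequality. The entropy of $f_\xi/Z$ is finite because this function is bounded and compactly supported.
\end{proof}

\section{Construction of Invertible Runge-Kutta Methods}\label{sec:constr}
For the linear field $\xi(y)=zy$ on $\C=\R^2$ and $h=1$, a step is multiplication by the stability function
\begin{equation}
R(z)=\frac{\det(I-zK)}{\det(I-zA)}.
\end{equation}
We first record what invertibility requires of $R$. We then show that, up to a number of extra stages depending only on the order, nonlinear vector fields require nothing more.

\subsection{Zeros of the Stability Function}

\begin{lemma}[Power Sums]\label{lem:powersums}
Let $\rho_2(\cM)\ge\Lambda>0$. There are $u_j,v_j$ in the closed unit disc such that, near $z=0$,
\begin{equation}\label{eq:logR}
\log R(z)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\,\frac{\sigma_k}{\Lambda^k}\,z^k,\qquad \sigma_k:=\sum_{j=1}^s\big(u_j^k-v_j^k\big)\in\R .
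\end{equation}
If $\cM$ has order $p$, then $\sigma_1=\Lambda$ and $\sigma_2=\dots=\sigma_p=0$. If $\cM$ is explicit and $\sigma_0:=s$, then all Toeplitz matrices $(\sigma_{|k-l|})_{k,l=0}^n$ are positive semidefinite.
\end{lemma}

\begin{proof}
Let $|z|<\Lambda$. Unique solvability gives $\det(I-zA)\ne0$, and bijectivity then gives $\det(I-zK)\ne0$. Hence $\det(I-zK)=\prod_j(1+u_jz/\Lambda)$ and $\det(I-zA)=\prod_j(1+v_jz/\Lambda)$ with $|u_j|,|v_j|\le1$. This proves \eqref{eq:logR}. Order $p$ implies $\log R(z)=z+O(z^{p+1})$.

For explicit methods all $v_j$ vanish, so $\sigma_k=\sum_j\re u_j^k$ for $k\ge0$. If $|u|<1$, the numbers $\re u^{|k|}$, $k\in\mathbb Z$, are the Fourier coefficients of the mean of the Poisson kernels at $u$ and $\bar u$. This function is positive, so $(\re u^{|k-l|})_{k,l}\succeq0$. The same holds for $|u|=1$ by continuity.
\end{proof}

\begin{lemma}[Realization of Stability Functions]\label{lem:blocks}
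Let $Q$ be a real polynomial with $Q(0)=1$ and without zeros in $\{|z|\le\Lambda\}$. There is an explicit $\Lambda$-regular method with $\deg Q$ stages and $R=Q$. There is also a $\Lambda$-regular method with $\deg Q$ stages and $R(z)=Q(z)/Q(-z)$.
\end{lemma}

\begin{proof}
Stability functions multiply under composition, so it suffices to treat the real irreducible factors of $Q$. For $1+wz$ with real $w$ and $\Lambda|w|<1$, take $(A,b)=(0,w)$ and $(A,b)=(w,2w)$, respectively. In both cases $K=-w$, and Lemma~\ref{lem:contraction}(ii) applies.

Now consider $(1+wz)(1+\bar wz)$ with $w=\alpha+\iu\beta$, $\beta\ne0$ and $\Lambda|w|<1$. Suppose that a real $2\times2$ matrix has two equal diagonal entries $\pm\alpha$, and that the product of its other two entries is $-\beta^2$. A positive diagonal scaling turns it into $|w|$ times a rotation. It thus has $\gamma=|w|$, and its eigenvalues are $\pm w$ and $\pm\bar w$ with the same sign as the diagonal. This applies to $A$ and $K$ for the implicit method
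\begin{equation}\label{eq:implicitblock}
A=\begin{pmatrix}\alpha&\alpha-|w|\\ \alpha+|w|&\alpha\end{pmatrix},\quad
b=\begin{pmatrix}2\alpha\\2\alpha\end{pmatrix},\quad
K=\begin{pmatrix}-\alpha&-\alpha-|w|\\ |w|-\alpha&-\alpha\end{pmatrix}.
\end{equation}
If $\alpha\ne0$, it also applies to $K$ for the explicit method
\begin{equation}
A=\begin{pmatrix}0&0\\ |w|^2/\alpha&0\end{pmatrix},\quad
b=\begin{pmatrix}\alpha\\ \alpha\end{pmatrix},\quad
K=\begin{pmatrix}-\alpha&-\alpha\\ \beta^2/\alpha&-\alpha\end{pmatrix}.
\end{equation}
Both methods therefore have the required stability function and are $\Lambda$-regular.

In the explicit case with $\alpha=0$, take $a_{21}=\beta^2/\varepsilon$ and $b=(-\varepsilon,\varepsilon)^\top$. Then $R(z)=1+\beta^2z^2$, and $\Lip(\Psi-\id)\le2\varepsilon\Lambda+\beta^2\Lambda^2<1$ for small $\varepsilon>0$. Banach's theorem shows that this method is $\Lambda$-regular.
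\end{proof}

\subsection{The Nonlinear Order Conditions}
We recall some facts from Butcher's theory \cite[Secs.~II.2 and~II.12]{HNW}. Write $\tau=[\tau_1,\dots,\tau_k]$ for the rooted tree whose root carries the subtrees $\tau_1,\dots,\tau_k$. The case $k=0$ is the single vertex $\bullet$. Let $|\tau|$ be the number of vertices and $\ell(\tau)$ the number of leaves, with $\ell(\bullet)=1$. The stage weights and the weights of a method are defined by
\begin{equation}\label{eq:weights}
g_i(\tau):=\sum_ja_{ij}\prod_{l=1}^kg_j(\tau_l),\qquad \omega_{\cM}(\tau):=\sum_jb_j\prod_{l=1}^kg_j(\tau_l).
\end{equation}
Up to a symmetry factor, $h^{|\tau|}\omega_\cM(\tau)$ is the coefficient of the elementary differential of $\tau$ in the Taylor expansion of a step. The exact flow has the weights $1/\tau!$, where $\tau!:=|\tau|\prod_l\tau_l!$. A method has order (at least) $p$ if and only if $\omega_\cM(\tau)=1/\tau!$ for all $|\tau|\le p$. Weights are linear under affine combinations. The weights of a composition for $|\tau|\le q$ depend only on the weights of its factors for $|\tau|\le q$.

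We call $\tau$ \emph{branched} if $\ell(\tau)\ge2$. The unbranched tree with $k$ vertices has symmetry factor one and elementary differential $(D\xi)^{k-1}\xi$. Its weight is the coefficient of $z^k$ in $R$.

The next lemma is the key step. If we multiply every leaf by a large number $M$, the weights of branched trees grow at least like $M^2$, while the Lipschitz constant grows only like $M$.

\begin{lemma}[Correction of Branched Trees]\label{lem:branched}
Let $\cE$ be $\Lambda$-regular, let $\cG$ be $\Lambda$-solvable, and let $q\ge2$. There is a $\Lambda$-regular method $\cM$ with $s(\cE)+(q-1)s(\cG)+1$ stages and the same stability function as $\cE$, such that
\[
\omega_\cM(\tau)=\omega_\cE(\tau)+\omega_\cG(\tau)\qquad\text{for all branched $\tau$ with }|\tau|\le q .
\]
It is explicit if $\cE$ and $\cG$ are.
\end{lemma}

\begin{proof}
Write $\cG=(A,b)$. For $M\ge1$, add a stage $Y_0=y$ and consider the method $\id+\Delta_M$ given by
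\begin{align*}
Y_i&=y+(M-1)\,c_i\,\xi_0(y)+\sum_{j\ge1}a_{ij}\xi_j(Y_j),\\
\Delta_M(y)&=(M-1)\,(b^\top\one)\,\xi_0(y)+\sum_{j\ge1}b_j\xi_j(Y_j).
\end{align*}
For $\tau=\bullet$, the quantities \eqref{eq:weights} are multiplied by $M$. For larger trees the new stage contributes nothing to the sums in \eqref{eq:weights}, because $g_0\equiv0$. By induction on $|\tau|$, the stage weights of the new method are $M^{\ell(\tau)}g_i(\tau)$ and its weights are $M^{\ell(\tau)}\omega_\cG(\tau)$. On the other hand, Lemma~\ref{lem:contraction}(i) with $y_i=y+(M-1)c_i\xi_0(y)$ shows that
\begin{equation}\label{eq:lipM}
\Lip(\Delta_M)\le C(\cG,\Lambda)\,M
\end{equation}
in every dimension and for all $\Lambda$-Lipschitz stage maps.

Let $\alpha_1,\dots,\alpha_{q-1}$ solve the Vandermonde system
\[
\sum_{k=1}^{q-1}\alpha_kk=0,\qquad \sum_{k=1}^{q-1}\alpha_kk^\ell=M^{-\ell}\quad(2\le\ell\le q-1).
\]
Then $|\alpha_k|\le C(q)M^{-2}$. Define $\cM$ by
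\[
\Psi_\cM:=\Psi_\cE+\Delta,\qquad \Delta:=\sum_{k=1}^{q-1}\alpha_k\Delta_{kM},
\]
where the $q-1$ terms share the stage $Y_0$. This adds $\omega_\cG(\tau)\sum_k\alpha_k(kM)^{\ell(\tau)}$ to the weight of $\tau$. The sum vanishes for all unbranched trees, so the stability function is unchanged. It equals one for branched trees with $|\tau|\le q$, since these have between $2$ and $q-1$ leaves.

The coefficient matrix of $\cM$ is block lower triangular. Its diagonal blocks are the matrix of $\cE$, a zero, and copies of $A$. So $\cM$ is $\Lambda$-solvable, and it is explicit if $\cE$ and $\cG$ are. By \eqref{eq:lipM}, we have $\Lip(\Delta)=O(1/M)$ uniformly in the stage maps. Fix $M$ so large that always $\Lip(\Delta\circ\Psi_\cE^{-1})\le1/2$. Then $\Psi_\cM=(\id+\Delta\circ\Psi_\cE^{-1})\circ\Psi_\cE$ is bijective with $\Lip(\Psi_\cM^{-1})\le2\,\Lip(\Psi_\cE^{-1})$.
\end{proof}

We will apply this with a method $\cG$ that represents the defect of $\cE$. The following lemma keeps $\cG$ small even if $\cE$ has very many stages.

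\begin{lemma}[Short Representation of Powers]\label{lem:powers}
Let $\cB$ be $\Lambda$-solvable, $n\in\N_0$ and $q\in\N$. There is a $\Lambda$-solvable method with $q\,s(\cB)$ stages whose weights for $|\tau|\le q$ are those of the $n$-fold composition $\cB^n$. It is explicit if $\cB$ is.
\end{lemma}

\begin{proof}
Let $\cB=(A,b)$ and $\omega_n:=\omega_{\cB^n}$. Let $g_{n,i}$ be the stage weights within the last factor of $\cB^{n+1}$. By \eqref{eq:weights},
\[
g_{n,i}(\tau)=\omega_n(\tau)+\sum_ja_{ij}\prod_lg_{n,j}(\tau_l),\qquad
\omega_{n+1}(\tau)-\omega_n(\tau)=\sum_jb_j\prod_lg_{n,j}(\tau_l).
\]
Since $\sum_l|\tau_l|=|\tau|-1$, induction on $|\tau|$ shows that $\omega_n(\tau)$ and $g_{n,i}(\tau)$ are polynomials in $n$ of degree at most $|\tau|$. Let $L_0,\dots,L_q$ be the Lagrange polynomials for the nodes $0,\dots,q$. The affine combination $\sum_kL_k(n)\cB^k$ has the required weights, and it uses only the stages of $\cB^q$.
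\end{proof}

\subsection{From Measures on the Circle to Methods}
We now combine these lemmas into the construction used for all our upper bounds.

\begin{theorem}[Methods with a Prescribed Expansion]\label{thm:transfer}
Let $q\ge2$ and $r>\Lambda>0$. Let $\sum_j\lambda_j\delta_{w_j}$ be a positive measure on the unit circle that has at most $q$ atoms and is invariant under complex conjugation. Put
\begin{equation}\label{eq:H}
H(z):=\prod_j\Big(1+\frac{w_jz}{r}\Big)^{r\lambda_j}
=\exp\Big(\sum_{k\ge1}\frac{(-1)^{k-1}}{k\,r^{k-1}}\Big(\sum_j\lambda_jw_j^k\Big)z^k\Big).
\end{equation}
There is an explicit $\Lambda$-regular method with at most $r\sum_j\lambda_j+3q^3-1$ stages such that $R(z)=H(z)+O(z^{q+1})$ and $\omega(\tau)=1/\tau!$ for all branched $\tau$ with $|\tau|\le q$. If implicit methods are allowed, the same holds with $H(z)/H(-z)$ in place of $H(z)$.
\end{theorem}

\begin{proof}
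Write $r\lambda_j=n_j+\theta_j$ with $n_j\in\N_0$ and $\theta_j\in[0,1)$, and put
\[
Q(z):=\prod_j\sum_{k=0}^q\binom{\theta_j}{k}\Big(\frac{w_jz}{r}\Big)^k .
\]
This is a real polynomial of degree at most $q^2$. It has no zeros in $\{|z|<r\}$, because $\sum_{k\ge1}|\binom\theta k|\le1$ for $\theta\in[0,1)$. Moreover,
\[
Q(z)\prod_j(1+w_jz/r)^{n_j}=H(z)+O(z^{q+1}).
\]
We use the explicit or the implicit version of Lemma~\ref{lem:blocks}, according to the case. It gives a $\Lambda$-regular method $\mathcal Q$ for $Q$. It also gives a $\Lambda$-regular method $\cB_j$ for each real factor $1+w_jz/r$ and for each pair of conjugate factors. Let $\cE$ be the composition of $\mathcal Q$ and the powers $\cB_j^{n_j}$. Then $\cE$ is $\Lambda$-regular, its stability function has the required expansion, and $s(\cE)\le r\sum_j\lambda_j+q^2$.

Replace each $\cB_j^{n_j}$ by the method of Lemma~\ref{lem:powers}. Since the $\cB_j$ have at most $q$ stages in total, this gives a $\Lambda$-solvable method $\widetilde\cE$ with at most $2q^2$ stages and the same weights as $\cE$ for $|\tau|\le q$. Let $\mathcal X$ be an explicit method of order $q$ with at most $q^2$ stages, for instance the extrapolated Euler method with $1,\dots,q$ substeps \cite[Sec.~II.9]{HNW}. The affine combination $\cG:=\id+\mathcal X-\widetilde\cE$ is $\Lambda$-solvable, has at most $3q^2$ stages, and satisfies
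\[
\omega_\cG(\tau)=1/\tau!-\omega_\cE(\tau)\qquad(|\tau|\le q).
\]
Lemma~\ref{lem:branched} now gives the method. The bound on its stage number follows from $q^2+3q^2(q-1)+1\le3q^3-1$.
\end{proof}

\section{Main Results}\label{sec:main}
Lemma~\ref{lem:powersums} and Theorem~\ref{thm:transfer} reduce our question to moment problems on the unit circle, which can be solved exactly.

\subsection{The Barrier for Explicit Methods}
For $p\ge1$ and $0<\varphi\le\pi/(p+2)$, define
\begin{equation}
\kappa_p:=2\cos\frac{\pi}{p+2},\qquad
\beta_p(\varphi):=-\frac{\cos\big((p+3)\varphi/2\big)}{\cos\big((p+1)\varphi/2\big)}.
\end{equation}

\begin{lemma}[A Trigonometric Moment Problem]\label{lem:moment}
For $\beta\in\R$, let $T(\beta)$ be the symmetric Toeplitz matrix of size $p+2$ with first row
\[
(t_0,\dots,t_{p+1})=\big(2\cos\varphi,\,1,\,0,\dots,0,\,(-1)^{p+1}\beta\big).
\]
If $T(\beta)\succeq0$, then $\beta\ge\beta_p(\varphi)$. For $\beta=\beta_p(\varphi)$, there is a conjugation invariant positive measure $\sum_j\lambda_j\delta_{w_j}$ on the unit circle with at most $p+1$ atoms and $\sum_j\lambda_jw_j^k=t_k$ for $0\le k\le p+1$.
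\end{lemma}

\begin{proof}
Conjugation by $\diag((-1)^k)$ turns $T(\beta)$ into the symmetric Toeplitz matrix $T'$ with first row $(2\cos\varphi,-1,0,\dots,0,\beta)$. Put $x_k:=\cos((k-\frac{p+1}2)\varphi)$ and $x:=(x_0,\dots,x_{p+1})^\top$. We have $x_0=x_{p+1}>0$ and $2\cos(\varphi)x_k=x_{k-1}+x_{k+1}$. Hence the interior entries of $T'x$ vanish, and its first and last entries equal
\[
x_{-1}+\beta x_0=(\beta-\beta_p(\varphi))\,x_0 .
\]
Thus $x^\top T'x=2x_0^2(\beta-\beta_p(\varphi))$, which proves the first claim.

For $\beta=\beta_p(\varphi)$ we have $T'x=0$. The leading block of $T'$ of size $p+1$ is tridiagonal with smallest eigenvalue $2\cos\varphi-\kappa_p\ge0$. Every vector is a multiple of $x$ plus a vector with last entry zero. So $T'$, and with it $T(\beta)$, is positive semidefinite and singular. By Carath\'eodory's theorem \cite[Sec.~4.1]{GS}, the first row of a singular positive semidefinite Toeplitz matrix of size $p+2$ is the moment sequence of exactly one positive measure on the circle with at most $p+1$ atoms. As the moments are real, uniqueness gives conjugation invariance.
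\end{proof}

\begin{theorem}[Cost of Invertibility]\label{thm:barrier}
Let $p\ge1$ and $\Lambda>0$. Let $N_p(\Lambda)$ be the least number of stages of an explicit method of order $p$ with $\rho\ge\Lambda$. Then
\begin{equation}
\kappa_p\Lambda\le N_p(\Lambda)\le\kappa_p\Lambda+3(p+1)^3 .
\end{equation}
The lower bound already holds under the weaker assumption $\rho_2\ge\Lambda$.
\end{theorem}

\begin{proof}
Let $\cM$ be explicit of order $p$ with $\rho_2\ge\Lambda$. By Lemma~\ref{lem:powersums}, the tridiagonal matrix of size $p+1$ with diagonal entries $s$ and off-diagonal entries $\Lambda$ is positive semidefinite. Its smallest eigenvalue is $s-\kappa_p\Lambda$. This proves the lower bound.

For the upper bound, let $0<\varphi\le\pi/(p+2)$. Apply Theorem~\ref{thm:transfer} with $q=p+1$, $r=\Lambda+\frac12$ and the measure from Lemma~\ref{lem:moment}, whose mass is $2\cos\varphi<2$. By \eqref{eq:H}, we obtain an explicit $\Lambda$-regular method with
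\begin{equation}\label{eq:constructed}
s\le2\cos(\varphi)\Lambda+3(p+1)^3,\qquad
R(z)=\e^z-\frac{\beta_p(\varphi)}{(p+1)\,r^p}\,z^{p+1}+O(z^{p+2}).
\end{equation}
It satisfies the order conditions for all branched trees with $|\tau|\le p+1$. In particular, it has order $p$. Now take $\varphi=\pi/(p+2)$.
\end{proof}

\begin{remark}
Equal Euler steps attain the lower bound for $p=1$. By Remark~\ref{rem:examples}, equal Heun steps attain it for $p=2$. No explicit second order scheme, with any number of stages or any choice of step sizes, has a larger radius per evaluation than Heun's method. If an explicit scheme of order $p$ uses fewer than $\kappa_p\Lambda$ evaluations, then by Corollary~\ref{cor:likelihood} its likelihood fails to be normalized for some $\Lambda$-Lipschitz gradient field, in every dimension $d\ge2$.

The restriction $d\ge2$ is necessary. Let $\cB$ be the Euler step of size $1/(s-1)$. The well-known second order method $\frac1s\id+\frac{s-1}s\cB^s$ has derivative at least $1/s$ for scalar fields with $h\,\Lip(\xi)\le s-1$. So $\rho_1\ge s-1$, which exceeds $s/\sqrt2$ for $s\ge4$.
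\end{remark}

\subsection{Optimal Accuracy at a Given Budget}
The formal order of a method with many stages says little about its actual error. We therefore drop the order conditions and ask directly how accurate an invertible scheme with about $\kappa\Lambda$ evaluations can be. Each method is now applied once, with $h=1$. We call a family $(\cM_\Lambda)_{\Lambda\ge1}$ of explicit methods \emph{$\kappa$-admissible} if
\[
\rho_2(\cM_\Lambda)\ge\Lambda\qquad\text{and}\qquad\limsup_{\Lambda\to\infty}s(\cM_\Lambda)/\Lambda\le\kappa .
\]
For the lower bound, it suffices to test on linear fields in the plane with Lipschitz constant at most one. Their worst relative error is
\begin{equation}
\err(\cM):=\max_{|z|\le1}|\e^{-z}R(z)-1| .
\end{equation}
For an autonomous field $\xi$ with flow $\Phi_t$, we put
\begin{equation}
e_\xi(y):=\int_0^1D\Phi_{1-t}(\Phi_t(y))\,\big[(D\xi)^p\xi\big](\Phi_t(y))\,\mathrm dt .
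\end{equation}

\begin{theorem}[Sharp Error Bound]\label{thm:error}
Let $1\le\kappa<2$. Write $\kappa=2\cos\varphi$ with $0<\varphi\le\pi/3$, and let $p\ge1$ be determined by $\kappa_p\le\kappa<\kappa_{p+1}$. Then $E:=\beta_p(\varphi)/(p+1)$ is positive, and the following holds.
\begin{itemize}
\item[(i)] Every $\kappa$-admissible family satisfies $\liminf_{\Lambda\to\infty}\Lambda^p\err(\cM_\Lambda)\ge E$.
\item[(ii)] There is a $\kappa$-admissible family with $\rho(\cM_\Lambda)\ge\Lambda$ and $\Lambda^p\err(\cM_\Lambda)\to E$. For every $d$ and every $\xi\in C^{p+2}(\R^d,\R^d)$ with bounded derivatives of orders $1,\dots,p+2$, its maps $\Psi_\Lambda$ satisfy
\begin{equation}\label{eq:limit}
\Lambda^p\big(\Psi_\Lambda(y)-\Phi_1(y)\big)\longrightarrow-E\,e_\xi(y)\qquad(\Lambda\to\infty),
\end{equation}
locally uniformly in $y$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\pi/(p+3)<\varphi\le\pi/(p+2)$. Hence $(p+1)\varphi/2<\pi/2<(p+3)\varphi/2<\pi$, and $E>0$.

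(i) We may assume that the lower limit $L$ is finite, and we pass to a sequence along which it is attained. Eventually $\err(\cM_\Lambda)<1$. The function $\log R(z)-z$ is then holomorphic on the unit disc and bounded there by $\varepsilon:=-\log(1-\err(\cM_\Lambda))$, and $\Lambda^p\varepsilon\to L$. Cauchy's estimates and \eqref{eq:logR} give
\[
|\sigma_1/\Lambda-1|\le\varepsilon,\qquad|\sigma_k|/\Lambda\le k\Lambda^{k-1}\varepsilon\quad(k\ge2).
\]
Along a subsequence, $(\sigma_0,\dots,\sigma_{p+1})/\Lambda$ therefore converges to
\[
\big(\kappa',1,0,\dots,0,(-1)^{p+1}\beta\big)\qquad\text{with }\kappa'\le\kappa\text{ and }|\beta|\le(p+1)L .
\]
By Lemma~\ref{lem:powersums}, $T(\beta)\succeq(\kappa-\kappa')I\succeq0$. Lemma~\ref{lem:moment} yields $(p+1)L\ge\beta_p(\varphi)$.

(ii) For $n\in\N$, let $\mathcal N_n$ be the method \eqref{eq:constructed} for the present $\varphi$, with $n$ in place of $\Lambda$ and $r=n+\frac12$. Among the trees with $|\tau|\le p+1$, only the unbranched tree with $p+1$ vertices contributes to its local error. A step of size $h$ therefore satisfies
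\begin{equation}\label{eq:local}
\Psi(y)-\Phi_h(y)=-E\,r^{-p}h^{p+1}\big[(D\xi)^p\xi\big](y)+O(h^{p+2}).
\end{equation}
Let $\cM_{n,\Lambda}$ consist of $m=\lceil\Lambda/n\rceil$ steps of $\mathcal N_n$ of size $h=1/m$. This method is $mn$-regular, so its radius is at least $\Lambda$.

Let $\mathcal P_n$ be the set of problems $(\xi,y)$ for which $d$, $|y|$, $|\xi(0)|$ and the norms of the derivatives of $\xi$ of orders $1,\dots,p+2$ are at most $n$. For fixed $n$, the following estimates are uniform on $\mathcal P_n$. The iterates $y_k$ satisfy $y_k=\Phi_{kh}(y)+O(h)$ by the standard convergence theorem \cite[Sec.~II.3]{HNW}. Telescoping and \eqref{eq:local} give
\begin{align*}
y_m-\Phi_1(y)&=\sum_{k=0}^{m-1}\Big(\Phi_{1-(k+1)h}(\Psi(y_k))-\Phi_{1-(k+1)h}(\Phi_h(y_k))\Big)\\
&=-E\,r^{-p}h^{p+1}\sum_{k=0}^{m-1}D\Phi_{1-kh}(\Phi_{kh}(y))\big[(D\xi)^p\xi\big](\Phi_{kh}(y))+O(h^{p+1})\\
&=-E\,r^{-p}h^p\,e_\xi(y)+O(h^{p+1}).
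\end{align*}
Since $\Lambda h\to n$ as $\Lambda\to\infty$, there is an increasing sequence $\Lambda_n\ge n^2$ such that
\[
\Big|\Lambda^p\big(y_m-\Phi_1(y)\big)+E\Big(\frac{n}{n+1/2}\Big)^pe_\xi(y)\Big|\le\frac1n
\qquad\text{on $\mathcal P_n$, for all }\Lambda\ge\Lambda_n .
\]
Set $\cM_\Lambda:=\cM_{n,\Lambda}$ for $\Lambda_n\le\Lambda<\Lambda_{n+1}$, and use $n=1$ for smaller $\Lambda$. The sets $\mathcal P_n$ increase and exhaust the problems under consideration, so \eqref{eq:limit} follows. The family is $\kappa$-admissible because
\[
s(\cM_\Lambda)/\Lambda\le(1+n/\Lambda)\big(\kappa+3(p+1)^3/n\big)\longrightarrow\kappa .
\]
Finally, the problems $\xi(y)=zy$, $y=1$ with $|z|\le1$ all lie in $\mathcal P_2$, and for them $e_\xi(1)=\e^zz^{p+1}$. Hence $\Lambda^p(\e^{-z}R(z)-1)\to-Ez^{p+1}$ uniformly on the unit disc.
\end{proof}

\begin{remark}
The best convergence rate of invertible schemes is thus a step function of the budget, with jumps exactly at the numbers $\kappa_p$. For example, the optimal error is asymptotically $(2-\kappa^2)/(2\kappa\Lambda)$ for $1\le\kappa<\sqrt2$. At $\kappa=\sqrt2$ it drops to $1/(3\Lambda^2)$. For $\kappa\ge2$, every algebraic rate is attainable.
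\end{remark}

\subsection{The Barrier for Implicit Methods}
For implicit methods we count stages rather than evaluations. Both the zeros and the poles of $R$ are now constrained, which leads to a different moment problem.

\begin{theorem}[Cost of Invertibility for Implicit Methods]\label{thm:implicit}
Let $p\ge1$ and $\Lambda>0$, and put
\[
n:=\lceil p/2\rceil+1,\qquad\widehat\kappa_p:=\frac1n\cot\frac{\pi}{2n}.
\]
The least number $\widehat N_p(\Lambda)$ of stages of an arbitrary method of order $p$ with $\rho\ge\Lambda$ satisfies
\begin{equation}
\widehat\kappa_p\Lambda\le\widehat N_p(\Lambda)\le\widehat\kappa_p\Lambda+3(p+1)^3 .
\end{equation}
\end{theorem}

\begin{proof}
Let $w_j:=\iu\,\e^{-\iu j\pi/n}$ and $x_j:=\re w_j=\sin(j\pi/n)$. We have $2x_jw_j^k=w_j^{k+1}+w_j^{k-1}$ and $x_0=0$, and $\sum_{j=0}^{n-1}w_j^{2l}=0$ for $1\le l\le n-1$. This gives the first of the identities
\begin{equation}\label{eq:quadrature}
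\sum_{j=1}^{n-1}x_jw_j^k=\begin{cases}n/2,&k=1,\\0,&k=3,5,\dots,2n-3,\end{cases}
\qquad\qquad\sum_{j=1}^{n-1}x_j=n\,\widehat\kappa_p .
\end{equation}
The second is the imaginary part of a geometric sum.

For the upper bound, use the implicit case of Theorem~\ref{thm:transfer} with $q=p+1$, $r=\Lambda+\frac12$ and $\lambda_j=x_j/n$ for $1\le j\le n-1$. This measure has mass $\widehat\kappa_p<1$, and it is conjugation invariant since $w_{n-j}=\bar w_j$. By \eqref{eq:H} and \eqref{eq:quadrature}, $\log(H(z)/H(-z))=z+O(z^{2n-1})$. As $2n-1\ge p+1$, the method has order $p$.

For the lower bound, we construct an odd polynomial $U$ of degree at most $2n-3\le p$ with $|U|\le1$ on $[-1,1]$ and $U(x_j)=1$ for $1\le j\le n-1$. Let $W(a):=\prod_{j=1}^{n-1}(1-a/x_j^2)$. Then
\[
W(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2,
\]
because both sides are polynomials of degree $n-1$ in $\sin^2\theta$ with the same zeros, counted with multiplicity, and with value one at $0$. Hence $0\le W\le1$ on $[0,1]$, while $W\ge1$ on $(-\infty,0]$. For $a\in(0,1]$, define
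\[
G(a):=\frac1\pi\int_0^\infty\frac{1-W(a)/W(-t)}{a+t}\,\frac{\mathrm dt}{\sqrt t}.
\]
The integrand is a polynomial in $a$ of degree at most $n-2$, and hence so is $G$. The numerator lies in $[0,1]$, and with numerator $1$ the right hand side equals $a^{-1/2}$. Thus $0\le G(a)\le a^{-1/2}$, with equality on the right at $a=x_j^2$. So $U(x):=xG(x^2)$ has the desired properties.

Write $U(\cos\theta)=\sum_k\alpha_k\cos k\theta$, where $k$ runs over the odd numbers up to $2n-3$, and put $\widetilde U(w):=\sum_k\alpha_kw^k$. On the unit circle, $\re\widetilde U(w)=U(\re w)$. By the maximum principle, $|\re\widetilde U|\le1$ on the closed disc. From \eqref{eq:quadrature} we get
\[
\frac n2\,\alpha_1=\re\sum_{j=1}^{n-1}x_j\widetilde U(w_j)=\sum_{j=1}^{n-1}x_j=n\,\widehat\kappa_p .
\]
For a method of order $p$ with $\rho_2\ge\Lambda$, Lemma~\ref{lem:powersums} now gives
\[
2\widehat\kappa_p\Lambda=\alpha_1\Lambda=\sum_k\alpha_k\sigma_k=\sum_{j=1}^s\re\big(\widetilde U(u_j)-\widetilde U(v_j)\big)\le2s .\qedhere
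\]
\end{proof}

We have $\widehat\kappa_1=\widehat\kappa_2=1/2$, $\widehat\kappa_3=\widehat\kappa_4=1/\sqrt3$ and $\widehat\kappa_p\to2/\pi$. The implicit midpoint rule attains the lower bound with $\rho=2$. So does the two-stage Gauss method, which is \eqref{eq:implicitblock} with $w=\frac14+\iu\frac{\sqrt3}{12}$ and has $\rho=2\sqrt3$. At high order, implicitness reduces the number of stages per unit of $\Lambda$ by a factor that tends to $\pi$.

All our results concern the worst case over vector fields with a given Euclidean Lipschitz bound, and a particular network may tolerate larger steps. We have not optimized the additive term $3(p+1)^3$. The tableaux produced by Lemma~\ref{lem:branched} have large coefficients and serve to establish the sharp constants. Finding compact explicit tableaux close to the barrier for $p\ge3$ remains a design problem, for which Theorem~\ref{thm:radius}(iii) provides a computable objective.

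\end{document}
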